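# Diagonal Integrability and the Stability of Kernels under Jittered Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravi and Smith showed that a diagonally square root integrable (DSRI) kernel with non-increasing diagonal remains DSRI, and hence stable, under proper sampling. We ask how far the DSRI hypothesis can be weakened when the sampling times are random. A continuous stable kernel $K$ is sampled at the times $n+\xi_n/2$, where the $\xi_n$ are uniform on $[0,1]$ and any $\kappa$ of them are independent. For every even $\kappa$, integrability of $K(t,t)^{(\kappa+2)/(\kappa+4)}$ makes the sampled kernel almost surely stable, and we construct kernels and jitters showing that no larger exponent suffices. The DSRI exponent $1/2$ is optimal when no independence is assumed, and the exponent $1$ is optimal under full independence. For odd $\kappa\ge3$ we obtain upper and lower bounds. The counterexamples rest on a construction of nearly $d^{1+2/\kappa}$ standard Gaussian vectors in $\mathbb R^d$ that are exactly $\kappa$-wise independent and yet have a large average absolute projection on some direction.

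**Keywords:** system identification; stable kernels; diagonally square root integrable kernels; jittered sampling; limited independence

## 1 Introduction

Kernel-based system identification estimates an impulse response within a reproducing kernel Hilbert space (RKHS) [1–3]. The kernel is called stable when every element of this space is absolutely integrable [3,4]. Stability is hard to test directly, and this has motivated the study of simpler conditions. Bisiacco and Pillonetto showed that in discrete time a finite trace is necessary [5], while absolute summability is sufficient but not necessary [6]. Recent work treats stability under non-Gaussian priors [7] and explicit norms for stable RKHSs [8].

The simplest sufficient condition is diagonal square root integrability (DSRI), due to Chiuso and Pillonetto [9]. Khosravi and Smith [10] proved that it characterizes the stable centered Gaussian processes. They also proved that it is preserved under proper sampling when the diagonal is non-increasing. Thus a condition on the diagonal alone guarantees that a continuous-time kernel yields a stable discrete-time kernel.

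Many stable kernels are not DSRI, so one may ask whether a weaker condition on the diagonal gives the same guarantee. Randomizing the sampling times is a classical remedy for aliasing [11], which suggests that the answer depends on how random these times are.

In this work, we quantify that dependence. We perturb each sampling time by a uniform jitter, assume that any $\kappa$ of the perturbations are independent, and seek the largest $\gamma$ for which integrability of $K(t,t)^\gamma$ keeps every continuous stable kernel stable. The answer is $1/2$ for $\kappa=1$, it is $(\kappa+2)/(\kappa+4)$ for even $\kappa$, and it is $1$ under full independence. DSRI and finite trace are therefore the two ends of an infinite scale of optimal conditions.

The sufficiency proof combines standard tools: a change of density and matrix moment bounds, as in [12,13], and the fact that trace moments need only limited independence, as in [14]. The main contribution is the matching counterexample for every even $\kappa$. Spectral effects of limited independence were studied for random graphs by Alon and Nussboim [15]. Here a large eigenvalue of the sample covariance is not enough. Stability concerns an $\ell^1$ norm, so the excess must be spread over many samples. We are not aware of an earlier construction that achieves this at the optimal exponent for every even $\kappa$. The proofs of the theorems and of the lemma are collected in the appendix.

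## 2 Notation and Preliminaries

The time set $\mathbb T$ is $\mathbb Z_+$ or $\mathbb R_+$, and $\mathscr L^1$ denotes $\ell^1(\mathbb Z_+)$ or $L^1(\mathbb R_+)$ accordingly. A *kernel* is a symmetric positive semidefinite function $K:\mathbb T\times\mathbb T\to\mathbb R$. **Kernels on $\mathbb R_+$ are always assumed to be continuous.**

Each kernel can be written as $K(s,t)=\langle\Phi_s,\Phi_t\rangle$ for a *feature map* $\Phi$ into a separable Hilbert space. Its RKHS $\mathscr H_K$ consists of the functions $t\mapsto\langle x,\Phi_t\rangle$. The kernel is *stable* if $\mathscr H_K\subseteq\mathscr L^1$. By the closed graph theorem, this is equivalent to finiteness of
$$
\Gamma(K):=\sup_{\|x\|\le1}\big\|\langle x,\Phi_\cdot\rangle\big\|_1 .
$$
Taking direct sums of feature maps gives
$$
\Gamma(K)\le\Gamma(K+K')\le\Gamma(K)+\Gamma(K'). \tag{1}
$$
When $\mathbb T=\mathbb Z_+$, duality gives
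$$
\Gamma(K)=\sup_N\ \max_{\epsilon_n=\pm1}\Big\|\sum_{n\le N}\epsilon_n\Phi_n\Big\|. \tag{2}
$$

A kernel is *integrable* if $|K|$ is integrable on $\mathbb T\times\mathbb T$. For $\gamma>0$, put
$$
\mathscr M_\gamma(K):=\int_{\mathbb T}K(t,t)^\gamma\,\mathrm dt,
$$
with a sum in discrete time. The kernel is *DSRI* if $\mathscr M_{1/2}(K)<\infty$ and *finite-trace* if $\mathscr M_1(K)<\infty$. DSRI kernels are integrable, and integrable kernels are stable [3,9,10].

## 3 Jittered Sampling of Kernels

A function $\sigma:\mathbb Z_+\to\mathbb R_+$ is a *proper sampling function* if $\inf_n(\sigma(n+1)-\sigma(n))>0$. The corresponding sampled kernel is $K_\sigma(n,m):=K(\sigma(n),\sigma(m))$. Our starting point is the following result.

**Theorem 1** ([10, Appendix A.5]). *If $K$ is a DSRI kernel on $\mathbb R_+$ with non-increasing diagonal and $\sigma$ is proper, then $K_\sigma$ is DSRI.*

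We consider the following random sampling functions, all of which are proper.

**Definition 1.** A *$\kappa$-wise independent jitter* is a random function
$$
\sigma(n)=n+\xi_n/2,\qquad n\in\mathbb Z_+,
$$
where each $\xi_n$ is uniform on $[0,1]$ and any $\kappa$ of these variables are independent. The value $\kappa=1$ imposes no independence, and $\kappa=\infty$ means full independence.

For each fixed $g\in\mathscr L^1$ and any jitter, $\mathbb E\sum_n|g(\sigma(n))|\le2\|g\|_1$. So each element of a stable RKHS has summable samples almost surely. Stability of $K_\sigma$ asks for more: one realization of $\sigma$ must work for the entire space.

**Definition 2.** An exponent $\gamma>0$ is *$\kappa$-admissible* if $K_\sigma$ is almost surely stable whenever $\sigma$ is a $\kappa$-wise independent jitter and $K$ is a stable kernel on $\mathbb R_+$ with non-increasing diagonal and $\mathscr M_\gamma(K)<\infty$.

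A larger exponent means a weaker hypothesis. By Theorem 1, the exponent $1/2$ is admissible for every $\kappa$.

## 4 Arbitrary Jitter and Independent Jitter

In this section, we settle the two extreme cases. Without independence, DSRI cannot be replaced by any weaker condition on a non-increasing diagonal, even among integrable kernels.

**Theorem 2.** *Let $v:\mathbb R_+\to\mathbb R_+$ be continuous.*

*i) There is an integrable kernel $K$ with $K(t,t)=v(t)^2$.*

*ii) If $v$ is non-increasing and not integrable, then $K$ can be chosen so that $(K(n+\tau,m+\tau))_{n,m\in\mathbb Z_+}$ is unstable for every $\tau\in[0,1]$.*

Part ii) applies to the jitter in which all the $\xi_n$ are equal. At the other extreme, classical symmetrization shows that only the trace matters.

**Theorem 3.** *Let $K$ be a stable kernel on $\mathbb R_+$ with non-increasing diagonal, and let $\sigma$ be the fully independent jitter. If $K$ is finite-trace, then $K_\sigma$ is almost surely stable. Otherwise, $K_\sigma$ is unstable for every realization.*

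## 5 Limited Independence: Stability and Instability

We now turn to finite $\kappa\ge2$, beginning with the sufficient condition. It needs no monotonicity.

**Theorem 4.** *Let $\kappa\ge2$ be even, and let $K$ be a stable kernel on $\mathbb R_+$ with*
$$
\int_{\mathbb R_+}K(t,t)^{\frac{\kappa+2}{\kappa+4}}\,\mathrm dt<\infty .
$$
*Then $K_\sigma$ is almost surely stable for every $\kappa$-wise independent jitter $\sigma$.*

The next theorem is our main result. It shows that the exponent cannot be increased, and it allows the diagonal to be prescribed.

**Theorem 5.** *Let $\kappa\ge2$ be an integer, and let $v:\mathbb R_+\to\mathbb R_+$ be continuous and non-increasing. Suppose that*
$$
\int_{\mathbb R_+}v(t)^{2\gamma}\,\mathrm dt=\infty\qquad\text{for some }\gamma>\frac{\kappa+2}{\kappa+4}.
$$
*Then there are a stable kernel $K$ with $K(t,t)=v(t)^2$ and a $\kappa$-wise independent jitter $\sigma$ such that $K_\sigma$ is almost surely unstable.*

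Combining Theorems 1–5, with diagonals $(1+t)^{-a}$ in the counterexamples, gives the following.

**Corollary 6.** *For $\kappa=1$, even $\kappa$, and $\kappa=\infty$, there is a largest $\kappa$-admissible exponent, given by:*

| $\kappa$ | $1$ | $2$ | $4$ | $6$ | even $\kappa$ | $\infty$ |
|---|---|---|---|---|---|---|
| exponent | $1/2$ (DSRI) | $2/3$ | $3/4$ | $4/5$ | $\frac{\kappa+2}{\kappa+4}$ | $1$ (finite trace) |

*For odd $\kappa\ge3$, the supremum of the admissible exponents lies between $\frac{\kappa+1}{\kappa+3}$ and $\frac{\kappa+2}{\kappa+4}$.*

A single kernel can separate two consecutive even levels. To see this, take $K(t,t)=(1+t)^{-a}$ in Theorem 5 with $\frac{\kappa+6}{\kappa+4}<a<\frac{\kappa+4}{\kappa+2}$, and apply Theorem 4 with $\kappa+2$.

**Corollary 7.** *For every even $\kappa\ge2$, there is a stable finite-trace kernel that is almost surely unstable under some $\kappa$-wise independent jitter, and almost surely stable under every $(\kappa+2)$-wise independent jitter.*

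## 6 Gaussian Vectors with a Hidden Direction

Theorem 5 is derived from a finite-dimensional construction. Its first step conceals a rank-one matrix from all low moments of any $\kappa$ rows.

**Lemma 8.** *Fix $\kappa,M\in\mathbb N$ and $\lambda>0$. There is $\eta>0$ such that, for all positive integers $D,k$ with $D^{\kappa/2}\le\eta k$, there is a random $Dk\times k$ matrix $Y$ with the following property. Let $u\sim\mathcal N(0,I_{Dk})$ and $g\sim\mathcal N(0,I_k/k)$, with $Y,u,g$ independent. Then the entries in any $\kappa$ rows of*
$$
Z=Y+\lambda ug^{\mathsf T}
$$
*have the same joint moments, up to degree $M$, as independent standard Gaussian variables.*

The second step turns agreement of finitely many moments into exact independence.

**Theorem 9.** *Fix an integer $\kappa\ge2$ and reals $L>0$ and $\beta>\kappa/(\kappa+2)$. For all large $N$, with $d=\lceil N^\beta\rceil$, there are $\kappa$-wise independent vectors $x_1,\dots,x_N$, each with law $\mathcal N(0,I_d)$, such that*
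$$
\mathbb P\Big[\max_{\|y\|=1}\frac1N\sum_{n=1}^N|\langle y,x_n\rangle|\ge L\Big]\longrightarrow1\qquad(N\to\infty). \tag{3}
$$

For even $\kappa$, the threshold for $\beta$ is optimal. Indeed, inequality (A.1) below gives, for $\kappa$-wise independent standard Gaussian vectors and $N\ge d$,
$$
\mathbb E\Big\|\frac1N\sum_nx_nx_n^{\mathsf T}-I\Big\|^\kappa=O\big(d\,(d/N)^{\kappa/2}\big).
$$
Hence, if $\beta<\kappa/(\kappa+2)$, the maximum in (3) is at most $1+o(1)$ in probability.

Several ideas in the construction have precedents. Hiding a direction by matching moments appears in [16]. Perturbing Gaussian matrices by gradients of trace polynomials is in the spirit of free transport [17], and our count of matrix indices is the usual one from matrix models [18]. The final correction adapts an idea of Alon, Goldreich and Mansour for random bits [19].

## 7 Conclusion

We have determined how far the DSRI hypothesis in the sampling theorem of [10] can be relaxed if the sampled kernel is only required to be stable. Without independence, it cannot be relaxed. With $\kappa$-wise independent jitter and even $\kappa$, the optimal exponent of the diagonal is $(\kappa+2)/(\kappa+4)$. In particular, no finite order of independence makes the finite-trace condition sufficient.

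The exact exponent for odd $\kappa\ge3$ remains undetermined. Also, the jitter in Theorem 5 is built together with the kernel, so particular $\kappa$-wise independent jitters may admit larger exponents.

## A Appendix

### A.1 Proof of Theorem 2

Part i) Choose continuous, compactly supported functions $\chi_i\ge0$, with locally finite supports, such that $\sum_i\chi_i^2=1$. Set
$$
K(s,t)=v(s)v(t)\sum_{i\ge1}\chi_i(s)\chi_i(t)\cos^{2\ell_i}\!\big(\pi(s-t)\big).
$$
By the Schur product theorem, this is a continuous kernel, and its diagonal is $v^2$. By dominated convergence, $\ell_i\in\mathbb N$ can be chosen so that the $i$th term has integral at most $2^{-i}$. Then $K$ is integrable.

Part ii) Arrange also that $\chi_i=1$ on an interval $J_i$ with $\int_{J_i}v\ge i$. By monotonicity, $\sum_n(v\chi_i)(n+\tau)\ge i-v(0)$. The cosine factors equal one at integer differences. Therefore
$$
\sum_{n,m}K(n+\tau,m+\tau)\ge(i-v(0))^2
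$$
for all large $i$. Instability follows from (2) with all signs positive. ∎

### A.2 Proof of Theorem 3

Let $\epsilon_n$ be independent random signs. The variable $\sigma(n)$ has density $2$ on $[n,n+\frac12]$. Symmetrization and contraction [20, Chapters 4 and 6] give
$$
\mathbb E\sup_{\|x\|\le1}\sum_{n\le N}|\langle x,\Phi_{\sigma(n)}\rangle|
\le2\Gamma(K)+4\,\mathbb E\Big\|\sum_{n\le N}\epsilon_n\Phi_{\sigma(n)}\Big\|
\le2\Gamma(K)+4\sqrt{2\mathscr M_1(K)}.
$$
Letting $N\to\infty$ proves the first claim.

For the second, averaging over the signs in (2) gives
$$
\Gamma(K_\sigma)^2\ge\sum_nK(\sigma(n),\sigma(n))\ge\int_1^\infty K(t,t)\,\mathrm dt=\infty. \qquad∎
$$

### A.3 Proof of Theorem 4

Write $\kappa=2q$ and $\gamma=(q+1)/(q+2)$. We use two published results.

The first is the Grothendieck–Maurey factorization theorem [21,22]. If $U$ is a bounded operator from a Hilbert space to $L^1(\mathbb R_+)$, then there are $w_0\in L^1$ with $w_0\ge0$, and $C<\infty$, such that $\int|Ux|^2/w_0\le C\|x\|^2$ for all $x$. Here $0/0=0$.

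The second is the noncommutative Rosenthal inequality [23]. Independent centered random symmetric matrices $Y_n$, of any size, satisfy
$$
\mathbb E\operatorname{tr}\Big(\sum_nY_n\Big)^{2q}\le C_q\Big[\operatorname{tr}\Big(\sum_n\mathbb EY_n^2\Big)^q+\sum_n\mathbb E\operatorname{tr}Y_n^{2q}\Big]. \tag{A.1}
$$
Expanding the left side shows that $2q$-wise independence is enough for (A.1).

Apply the factorization to $Ux=\langle x,\Phi_\cdot\rangle$. Put $w(t)=w_0(t)+K(t,t)^\gamma+\mathrm e^{-t}$, which is positive and integrable, and define
$$
X_n=\frac{\Phi_{\sigma(n)}\otimes\Phi_{\sigma(n)}}{w(\sigma(n))}.
$$
Since $(1-\gamma)(q+1)=\gamma$, there is $B<\infty$ with
$$
\sum_n\mathbb EX_n\preceq BI,\qquad\sum_n\mathbb E\|X_n\|^{q+1}\le2\mathscr M_\gamma(K). \tag{A.2}
$$
By the Cauchy–Schwarz inequality,
$$
\Gamma(K_\sigma)^2\le\Big(\sum_nw(\sigma(n))\Big)\sup_N\Big\|\sum_{n\le N}X_n\Big\|.
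$$
The first factor has finite mean, so it remains to bound the second. By (A.2) and the Borel–Cantelli lemma, almost surely only finitely many $X_n$ have norm greater than one. We may replace those by zero.

Let $P$ be an orthogonal projection of finite rank. Put $X_n'=PX_nP$, $a_n=\|X_n'\|\le1$ and $Y_n=X_n'-\mathbb EX_n'$. As $X_n'$ is positive of rank at most one,
$$
\sum_{n\le N}\mathbb EY_n^2\preceq V:=\sum_{n\le N}\mathbb E[a_nX_n'].
$$
For a unit vector $e$, Hölder's inequality and (A.2) give
$$
\langle e,Ve\rangle^q\le B^{q-1}\sum_n\mathbb E\big[a_n^q\langle e,X_n'e\rangle\big].
$$
Summing over an eigenbasis of $V$ yields $\operatorname{tr}V^q\le B^{q-1}\sum_n\mathbb Ea_n^{q+1}$. Moreover,
$$
\mathbb E\operatorname{tr}Y_n^{2q}\le4^q\,\mathbb Ea_n^{2q}\le4^q\,\mathbb Ea_n^{q+1}.
$$
Thus (A.1) and (A.2) bound $\mathbb E\|\sum_{n\le N}X_n'\|^{2q}$ uniformly in $N$ and $P$. Monotone convergence, as $P\uparrow I$ and $N\to\infty$, completes the proof. ∎

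### A.4 Proof of Lemma 8

View a $Dk\times k$ matrix $T$ as a stack of $D$ square blocks $T_1,\dots,T_D$. Put $A_l=T_l^{\mathsf T}T_l/k$ and $\langle T,T'\rangle=\operatorname{tr}T^{\mathsf T}T'$. Call $T$ *short* if at most $\kappa$ of its blocks are nonzero.

We arrange that, for every short $T$, the first $M$ cumulants of $\langle T,Z\rangle$ are those of $\mathcal N(0,\langle T,T\rangle)$. The first $M$ moments then agree as well, and comparing coefficients in $T$ proves the lemma.

**Step 1: trace polynomials.** A *pattern* $\alpha$ is a nonempty list $(w_1,\dots,w_c)$ of nonempty words in letters $1,\dots,s$, in which every letter occurs. Let $|\alpha|$ be twice the total length of the words. Define
$$
P_\alpha(T)=k^{2-c}D^{-s/2}\sum_{l_1,\dots,l_s\text{ distinct}}\ \prod_{i=1}^c\operatorname{tr}w_i(A_{l_1},\dots,A_{l_s}).
$$
This polynomial is homogeneous of degree $|\alpha|$. If $s>\kappa$, it vanishes on short matrices. Let $\mathcal A$ be the finite set of patterns with $s\le\kappa$ and $|\alpha|\le M$.

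**Step 2: the rank-one term.** For small $T$, Gaussian integration gives
$$
\log\mathbb E\,\mathrm e^{\lambda u^{\mathsf T}Tg}
=-\frac12\log\det\Big(I-\lambda^2\sum_lA_l\Big)
=\sum_{e\ge1}\frac{\lambda^{2e}}{2e}\operatorname{tr}\Big(\sum_lA_l\Big)^e .
$$
Expand each power and group the terms according to which block indices coincide. For short $T$ and $j\le M$, the $j$th cumulant satisfies
$$
\frac1{j!}\operatorname{cum}_j(\lambda u^{\mathsf T}Tg)=\sum_{\alpha\in\mathcal A,\ |\alpha|=j}b_\alpha P_\alpha(T),
\qquad|b_\alpha|\le C_{M,\lambda}\frac{D^{\kappa/2}}k. \tag{A.3}
$$

**Step 3: the compensating matrix.** Let $G$ be a $Dk\times k$ matrix with independent standard Gaussian entries. Colons denote Wick ordering, which replaces each monomial in these entries by the corresponding product of monic Hermite polynomials. For $\theta\in\mathbb R^{\mathcal A}$, define
$$
Y=G+\sum_{\alpha\in\mathcal A}\frac{\theta_\alpha}{|\alpha|}:\!\nabla P_\alpha(G)\!:.
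$$
Then
$$
\langle T,Y\rangle=\langle T,G\rangle+\sum_\alpha\theta_\alpha Q_\alpha,
\qquad Q_\alpha=|\alpha|^{-1}:\!\langle T,\nabla P_\alpha(G)\rangle\!:.
$$
We claim that, for short $T$ and $j\le M$,
$$
\frac1{j!}\operatorname{cum}_j\langle T,Y\rangle
=\frac{\langle T,T\rangle}2\mathbf 1_{\{j=2\}}+\sum_{\alpha\in\mathcal A,\ |\alpha|=j}\big(\theta_\alpha+R_\alpha(\theta)\big)P_\alpha(T). \tag{A.4}
$$
Here the $R_\alpha$ are polynomials that do not depend on $T$, and
$$
|R_\alpha(\theta)|\le C_M\|\theta\|_\infty^2\qquad\text{for }\|\theta\|_\infty\le1, \tag{A.5}
$$
with $C_M$ independent of $k$ and $D$.

We use the diagram formula [24, Chapter 7]. It expresses the joint cumulant of several Wick monomials as a sum over pairings of their Gaussian factors. The allowed pairings have no pair inside a single monomial and connect all the monomials. Each contributes the product of the covariances of its pairs.

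Expand the left side of (A.4) multilinearly in $\theta$. The constant term is the Gaussian one. The joint cumulant of $Q_\alpha$ with $j-1$ copies of $\langle T,G\rangle$ vanishes unless $|\alpha|=j$. In that case, Euler's identity shows that it equals $(j-1)!\,P_\alpha(T)$. There are $j$ positions for $Q_\alpha$, so the linear term is as stated.

**Step 4: the higher-order terms.** Consider the joint cumulant of $Q_{\alpha_1},\dots,Q_{\alpha_p}$, where $p\ge2$, with $j-p$ copies of $\langle T,G\rangle$. Let $\alpha_i$ have $c_i$ words and $s_i$ letters.

Each $Q_{\alpha_i}$ is an average of Wick-ordered expressions obtained from $P_{\alpha_i}(G)$ by changing one matrix factor $G_l/\sqrt k$ to $T_l/\sqrt k$. Fix these choices and an allowed pairing. By connectedness, every copy of $\langle T,G\rangle$ is paired with a factor in some $Q_{\alpha_i}$. This changes that factor from $G_l/\sqrt k$ to $T_l/\sqrt k$. The other pairs, say $E$ in number, join different $Q_{\alpha_i}$ and connect all $p$ of them.

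*Powers of $k$.* Each of these $E$ pairs forces two block indices to agree and contributes a factor $1/k$. Up to transposition, summing over its row and column indices performs one of the substitutions
$$
\operatorname{tr}(G_lU)\operatorname{tr}(G_lV)\to\operatorname{tr}(UV^{\mathsf T}),\qquad
\operatorname{tr}(G_lUG_l^{\mathsf T}V)\to\operatorname{tr}U\operatorname{tr}V,\qquad
\operatorname{tr}(G_lUG_lV)\to\operatorname{tr}(UV^{\mathsf T}).
$$
First process $p-1$ pairs that form a spanning tree on the $Q_{\alpha_i}$. Each joins two different traces and so lowers the number of traces by one. Every remaining pair raises that number by at most one.

Throughout this process, two factors that share a row index have the same block index. Hence we end with $c\ge1$ traces of nonempty words in the $A_l$, and some number $c_0$ of traces $\operatorname{tr}I=k$, where
$$
c+c_0\le\sum_ic_i+E-2(p-1).
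$$
The exponent of $k$ multiplying the $c$ nontrivial traces is therefore
$$
\sum_i(2-c_i)-E+c_0\le2-c.
$$

*Powers of $D$.* Split the sum over block indices according to which of them coincide. In one such part, suppose that $s$ distinct indices occur in the final traces and $s'$ do not.

An index that disappears has all its factors among the $E$ pairs. No pair lies within one $Q_{\alpha_i}$, so this index occurs in at least two of them. Consequently $\sum_is_i\ge s+2s'$. Summing over the indices that disappear gives a factor of at most $D^{s'}$, which does not depend on the values of the others. The total factor involving $D$ is thus at most
$$
D^{s'-\sum_is_i/2}\le D^{-s/2}.
$$

It follows that every part equals $P_\alpha(T)$ times a number in $[0,1]$, for some pattern with $|\alpha|=j$. Patterns with more than $\kappa$ letters vanish on short $T$. The number of parts is bounded in terms of $M$ alone. This proves (A.4) and (A.5).

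**Step 5: cancellation.** By (A.3), a small $\eta$ ensures that $2\|b\|_\infty\le1$ and $4C_M\|b\|_\infty\le1$. By (A.5), the continuous map $\theta\mapsto-b-R(\theta)$ then sends the cube $\|\theta\|_\infty\le2\|b\|_\infty$ into itself. Brouwer's theorem provides $\theta$ with $\theta+R(\theta)+b=0$. Cumulants of independent variables add, so (A.3) and (A.4) give the required Gaussian cumulants. ∎

### A.5 Proof of Theorem 9

Choose $\beta'$ with $\kappa/(\kappa+2)<\beta'<\min(\beta,1)$. Put $k=\lceil N^{\beta'}\rceil$ and $D=\lceil N/k\rceil$, so that $D^{\kappa/2}/k\to0$. Fix $\varepsilon\in(0,1/6)$ such that $k\le d^{1-6\varepsilon}$ for large $N$, and an integer $m$ with $\beta\varepsilon m>\kappa+3$. Set
$$
r=d^{1/2-2\varepsilon},\qquad R=d^{1/2+\varepsilon}.
$$
Below, $N$ is large, the constants $c,C>0$ do not depend on $N$, and $|H|$ denotes the largest absolute entry of a matrix $H$.

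**Step 1: the hidden direction.** Let $Z$, with rows $z_n$, consist of the first $N$ rows of the matrix in Lemma 8, with $M=4m$ and $\lambda=8L$.

Conditionally on $Y$ and $g$, the variables $\langle z_n,g/\|g\|\rangle$ are independent Gaussians with standard deviation $\lambda\|g\|$. Whatever its mean, each exceeds $\lambda\|g\|/2$ in absolute value with probability at least $0.6$. With probability tending to one, at least half of them do so and $\|g\|\ge1/2$. Hence
$$
\mathbb P\Big[\frac1N\sum_n|\langle z_n,g/\|g\|\rangle|\ge L\Big]\to1. \tag{A.6}
$$

Let $\mathcal B$ be the event $|ZZ^{\mathsf T}-kI|\le r$. The $2m$th power of an entry of this matrix has degree $4m$ and involves at most two rows. Its mean is therefore the Gaussian one, which is at most $Ck^m$. By Markov's inequality,
$$
\mathbb P[\mathcal B^{\mathrm c}]\le CN^2k^mr^{-2m}\le CN^2d^{-2\varepsilon m}. \tag{A.7}
$$

**Step 2: padding and rotation.** Let $W$ be an $N\times(d-k)$ standard Gaussian matrix, with rows $w_n$. Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix. Take $Z,W,O$ independent, and define
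$$
X=[\,Z\ \ W\,]\,O,\qquad\nu(\cdot)=\mathbb P[X\in\cdot\,,\ \mathcal B].
$$
Define $\mathcal B'$ and $\nu'$ in the same way from a standard Gaussian matrix $Z'$. If $\mu$ is the standard Gaussian law on $N\times d$ matrices, then $\nu'\le\mu$.

A subscript $S$ denotes restriction to a set $S$ of rows, or the corresponding marginal. Put
$$
\mathcal G=\{x:|xx^{\mathsf T}-dI|\le R\},\qquad\mathcal G_S=\{x_S:|x_Sx_S^{\mathsf T}-dI|\le R\}.
$$

Fix a set $S$ of $\kappa$ rows. Let $A=Z_SZ_S^{\mathsf T}-kI$, and define $A'$ likewise from $Z'$. With $d_0=d-k$, the matrix $W_SW_S^{\mathsf T}-d_0I$ has the shifted Wishart density
$$
p(H)\propto\det(d_0I+H)^{(d_0-\kappa-1)/2}\,\mathrm e^{-\operatorname{tr}H/2}\,\mathbf 1_{\{d_0I+H\succ0\}}.
$$
A rotation-invariant measure on $\kappa\times d$ matrices is determined by the law of the Gram matrix. Thus the densities of $\nu_S$ and $\nu_S'$ with respect to $\mu_S$ are
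$$
f=\frac{\mathbb E[p(H-A)\mathbf 1_{\mathcal B}]}{\mathbb E\,p(H-A')},\qquad
f'=\frac{\mathbb E[p(H-A')\mathbf 1_{\mathcal B'}]}{\mathbb E\,p(H-A')},
$$
where $H=x_Sx_S^{\mathsf T}-dI$.

On the region $|H|\le2R$, we have
$$
\nabla\log p(H)=\tfrac12(d_0-\kappa-1)(d_0I+H)^{-1}-\tfrac12I=O(R/d).
$$
The derivatives of $\log p$ of order $j\ge2$ are $O(d^{1-j})$, and hence $O((R/d)^j)$. So the derivatives of $p$ of order $j\le m$ are bounded by $C(R/d)^jp$ on this region.

Now let $|H|\le R$, and let $U$ be symmetric with $|U|\le r$. Since $rR/d=d^{-\varepsilon}$, the preceding bounds and Taylor's theorem give
$$
c\le\frac{p(H-U)}{p(H)}\le C,\qquad\frac{p(H-U)}{p(H)}=\Pi_H(U)+O(d^{-\varepsilon m}). \tag{A.8}
$$
Here $\Pi_H$ is a polynomial of degree less than $m$, and its coefficients of degree $j$ are $O((R/d)^j)$.

By moment matching and $R\sqrt k/d\le1$,
$$
\mathbb E\,\Pi_H(A)=\mathbb E\,\Pi_H(A'),\qquad\mathbb E\,\Pi_H(A)^2=\mathbb E\,\Pi_H(A')^2\le C.
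$$
By Cauchy–Schwarz and (A.7), which also holds for $\mathcal B'$, inserting $\mathbf 1_{\mathcal B}$ or $\mathbf 1_{\mathcal B'}$ changes the respective means by at most $CNd^{-\varepsilon m}$. Also, (A.8) gives $\mathbb E\,p(H-A')\ge c\,p(H)$. We conclude that
$$
f,f'\le C,\qquad|f-f'|\le CNd^{-\varepsilon m}\le CN^{-\kappa-2}\qquad\text{on }\mathcal G_S. \tag{A.9}
$$

**Step 3: restriction to $\mathcal G$.** Condition on values of $Z,W_S,O$ for which $\mathcal B$ holds and $X_S\in\mathcal G_S$. Then $\|w_i\|^2\le2d$ for $i\in S$, and the other rows of $W$ are still independent standard Gaussian vectors.

Since $r\le R/2$, the event $X\notin\mathcal G$ requires
$$
|\langle w_i,w_j\rangle-d_0\delta_{ij}|>R/2
$$
for some $i,j$ not both in $S$. By the Gaussian and Bernstein tail bounds, this has conditional probability at most $\delta:=CN^2\exp(-cd^{2\varepsilon})$.

Restricting $\nu$ to $\mathcal G$ therefore changes its marginal density on $\mathcal G_S$ by at most $\delta f$, and makes that density zero outside $\mathcal G_S$. The same holds for $\nu'$. The same argument with $S$ empty gives $\nu(\mathcal G^{\mathrm c})\le\delta$.

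Define the signed measure $\Delta=\nu|_{\mathcal G}-\nu'|_{\mathcal G}$. By (A.9), its marginal densities $\varphi_S=\mathrm d\Delta_S/\mathrm d\mu_S$ satisfy
$$
\|\varphi_S\|_\infty\le CN^{-\kappa-2} \tag{A.10}
$$
for every set $S$ of $\kappa$ rows. Integration gives the same bound for smaller sets, including the empty set.

**Step 4: exact independence.** Define
$$
h(x)=\sum_{\#V\le\kappa}\ \sum_{U\subseteq V}(-1)^{\#(V\setminus U)}\varphi_U(x_U),
$$
where $V$ runs over subsets of $\{1,\dots,N\}$. The inner sum has $\mu$-mean zero in each row that belongs to $V$. Integrating out the rows outside a $\kappa$-set $S$ thus leaves only the terms with $V\subseteq S$. By inclusion–exclusion, these add up to $\varphi_S$. So $h\mu$ and $\Delta$ have the same marginals on all $\kappa$-sets.

The sum defining $h$ has at most $(2N+1)^\kappa$ terms, so (A.10) gives $\|h\|_\infty\le1/N$. Put
$$
\mathbb Q=\mu+\Big(1-\frac1N\Big)(\Delta-h\mu).
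$$
Then $\mathbb Q_S=\mu_S$ for every $\kappa$-set $S$. Since $\nu'\le\mu$ and $\|h\|_\infty\le1/N$,
$$
\mathbb Q\ge\Big(1-\frac1N\Big)\nu|_{\mathcal G}\ge0.
$$
Hence $\mathbb Q$ is a probability law whose rows are $\kappa$-wise independent standard Gaussian vectors.

Padding and rotation do not decrease the maximum in (3). By (A.6), (A.7) and $\nu(\mathcal G^{\mathrm c})\le\delta$, the event in (3) has $\nu|_{\mathcal G}$-measure tending to one. Its $\mathbb Q$-probability therefore tends to one as well. ∎

### A.6 Proof of Theorem 5

Since $\gamma>(\kappa+2)/(\kappa+4)$, we can choose $\beta\in(\kappa/(\kappa+2),1)$ with $(2-\beta)\gamma>1$. Then
$$
v(2N)\ge\sqrt{\lceil N^\beta\rceil}\big/N \tag{A.11}
$$
for infinitely many $N$. Otherwise, monotonicity would make $v^{2\gamma}$ integrable.

For $i\ge1$, choose integers $N_i$ satisfying (A.11) and $N_{i+1}\ge2N_i$, and put $d_i=\lceil N_i^\beta\rceil$. Take $N_i$ so large that:

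- Theorem 9, with $L=4^i+1$, provides vectors $x_n\in\mathbb R^{d_i}$, indexed by $N_i\le n<2N_i$, for which the event in (3) has probability at least $1-2^{-i}$;
- $\mathbb E\big[\|x\|\mathbf 1_{\{\|x\|>2\sqrt{d_i}\}}\big]<2^{-i}$ for $x\sim\mathcal N(0,I_{d_i})$.

Take these families independent for different $i$.

**The jitter.** Let $\psi_i:[0,1]\to\mathbb R^{d_i}$ be an isomorphism, modulo null sets, from Lebesgue measure to the standard Gaussian measure. Set $\xi_n=\psi_i^{-1}(x_n)$ for $N_i\le n<2N_i$. Choose all other $\xi_n$ uniformly and independently of everything else. This defines a $\kappa$-wise independent jitter $\sigma$.

**The kernel.** By truncation and mollification, there is a continuous map $\Psi_i:[0,1]\to\mathbb R^{d_i}$, vanishing at both endpoints, with
$$
\|\Psi_i\|\le2\sqrt{d_i},\qquad\int_0^1\|\Psi_i-\psi_i\|\le2^{-i}.
$$
Define
$$
\Phi_t^{(i)}=\frac{2^{-i}}{N_i}\Psi_i\big(2(t-n)\big)\qquad\text{for }t\in[n,n+\tfrac12],\quad N_i\le n<2N_i,
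$$
and $\Phi_t^{(i)}=0$ elsewhere. Let $K_0$ be the kernel with feature map $\bigoplus_i\Phi^{(i)}$. It is continuous. The supports of the $\Phi^{(i)}$ are disjoint, so (A.11) gives $K_0(t,t)\le v(t)^2$.

For a unit vector $y$, we have $\int_0^1|\langle y,\Psi_i\rangle|\le1+2^{-i}\le2$. Hence $\int|\langle y,\Phi_t^{(i)}\rangle|\,\mathrm dt\le2^{-i}$, and $\Gamma(K_0)\le1$.

By Theorem 2 i), there is an integrable kernel $K_1$ with diagonal $v(t)^2-K_0(t,t)$. By (1), the kernel $K=K_0+K_1$ is stable, and its diagonal is $v^2$.

**Instability.** By Markov's inequality,
$$
\sum_{N_i\le n<2N_i}\|\Psi_i(\xi_n)-x_n\|\le N_i
$$
with probability at least $1-2^{-i}$. Using (1), with probability at least $1-2^{1-i}$ we therefore have
$$
\Gamma(K_\sigma)\ge\frac{2^{-i}}{N_i}\max_{\|y\|=1}\sum_{N_i\le n<2N_i}|\langle y,\Psi_i(\xi_n)\rangle|\ge2^{-i}\cdot4^i=2^i.
$$
Letting $i\to\infty$ shows that $\Gamma(K_\sigma)=\infty$ almost surely. ∎

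## References

[1] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, pp. 337–404, 1950.

[2] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, pp. 81–93, 2010.

[3] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao, and L. Ljung, "Kernel methods in system identification, machine learning and function estimation: A survey," *Automatica*, vol. 50, pp. 657–682, 2014.

[4] C. Carmeli, E. De Vito, and A. Toigo, "Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem," *Anal. Appl.*, vol. 4, pp. 377–408, 2006.

[5] M. Bisiacco and G. Pillonetto, "On the mathematical foundations of stable RKHSs," *Automatica*, vol. 118, 109038, 2020.

[6] M. Bisiacco and G. Pillonetto, "Kernel absolute summability is sufficient but not necessary for RKHS stability," *SIAM J. Control Optim.*, vol. 58, pp. 2006–2022, 2020.

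[7] G. Pillonetto and M. Bisiacco, "Stability-compatible kernels: beyond Gaussianity for impulse response estimation," arXiv:2611.24272, 2026.

[8] X. Fang, J. Zhang, and T. Chen, "Characterization of stable RKHSs with Sobolev spaces: From change of variables to modulation of amplitude," arXiv:2611.38602, 2026.

[9] A. Chiuso and G. Pillonetto, "System identification: A machine learning perspective," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 2, pp. 281–304, 2019.

[10] M. Khosravi and R. S. Smith, "Diagonally square root integrable kernels in system identification," arXiv:2302.12929, 2023.

[11] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, pp. 225–248, 1960.

[12] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, pp. 60–72, 1999.

[13] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

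[14] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," in *Proc. FOCS*, 2013.

[15] N. Alon and A. Nussboim, "$k$-wise independent random graphs," in *Proc. FOCS*, 2008.

[16] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[17] A. Guionnet and D. Shlyakhtenko, "Free monotone transport," *Invent. Math.*, vol. 197, pp. 613–661, 2014.

[18] E. Brézin, C. Itzykson, G. Parisi, and J.-B. Zuber, "Planar diagrams," *Comm. Math. Phys.*, vol. 59, pp. 35–51, 1978.

[19] N. Alon, O. Goldreich, and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inform. Process. Lett.*, vol. 88, pp. 107–110, 2003.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[21] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

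[22] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, pp. 237–323, 2012.

[23] M. Junge and Q. Xu, "Noncommutative Burkholder/Rosenthal inequalities II: Applications," *Israel J. Math.*, vol. 167, pp. 227–282, 2008.

[24] G. Peccati and M. S. Taqqu, *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.
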